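\documentclass[11pt]{scrartcl}
\usepackage[a4paper, total={16cm, 24cm}]{geometry}
\usepackage{amsmath, amssymb, amsthm, booktabs}
\usepackage[ruled, vlined, linesnumbered]{algorithm2e}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\yes}{$\bullet$}

\title{Pareto Optimality in Multiwinner Voting with Totally Balanced Approval Profiles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

{\footnotesize\tableofcontents}

\newpage
\begin{abstract}
\begin{center}\textbf{\textsf{Abstract}}\end{center}
An approval profile satisfies \emph{Single Dominance Only} (SDO) if a committee is Pareto optimal as soon as none of its members is dominated by an unelected candidate.
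Sch\"unke proved SDO for the Candidate Interval and Voter Interval domains, and subsequent work by Becker et al.\ reached the linearly consistent domain.
We prove a stronger property for the strictly larger domain of \emph{totally balanced} profiles.
Suppose that no member of a committee is dominated by an unelected candidate, and that the committee is replaced by any fractional committee with $t\ge 0$ additional seats.
Then no voter gains more than $t$ plus the total loss of the other voters.
If $t=0$ and nobody loses, the two committees agree up to clones.
A profile and all its subprofiles have this property if and only if the profile is totally balanced.
The totally balanced profiles also form the largest domain satisfying SDO that is closed under taking subprofiles and under gluing two profiles at a voter or a candidate.
For this domain, we count the Pareto optimal committees of a given size in polynomial time.
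This proves Sch\"unke's counting conjecture for Voter Interval and answers the corresponding question for Candidate Interval.
For unrestricted profiles, we show that deciding SDO is coNP-complete, and that counting remains \#P-hard when SDO is known to hold.
\end{abstract}

\section{Introduction}

Many collective decisions consist of picking a fixed number of options from a longer list.
Approval-based multiwinner voting models such decisions: every voter names the candidates they approve, and a committee of prescribed size is elected.
A voter's utility is the number of committee members they approve.

Suppose, for example, that a town can fund five bus stops and that residents approve the sites within their walking distance.
Before adopting a plan, the town would like to know that no other choice of five sites serves somebody better and nobody worse, that is, that the plan is Pareto optimal.
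One defect is easy to spot.
If a rejected site is approved by all supporters of a chosen site and by somebody else, the two should be swapped.
In general, a plan without this defect can still be improved by exchanging several sites at once, and testing Pareto optimality is coNP-complete \citep{AM20}.

Structure in the ballots can remove this difficulty.
\citet{Sch26} showed that single swaps are all one has to check if the candidates can be ordered so that every ballot is an interval (Candidate Interval), or if the voters can be ordered so that the supporters of every candidate form an interval (Voter Interval).
This property is called \emph{Single Dominance Only} (SDO).
It implies that Pareto optimal committees can be extended and reconfigured one candidate at a time, and that a proportional Pareto optimal committee can be found in polynomial time.

Both proofs rely on a left-to-right order, so they do not cover a town whose roads branch.
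This raises the question of which feature of a profile is responsible for SDO, and how much more that feature tells us about Pareto optimal committees.

\subsection{Our Contribution}

We replace the left-to-right order by the absence of cycles.
A profile is \emph{totally balanced} if its bipartite approval graph has no induced cycle of length six or more.
We call a committee \emph{closed} if none of its members is dominated by an unelected candidate.

In Section~\ref{sec:char}, we introduce \emph{Strong SDO}.
It requires that, when a closed committee is replaced by a possibly fractional committee with $t\ge0$ additional seats,
\[
\text{gain of any one voter}\;\le\; t+\text{total loss of the other voters},
\]
and that the two committees agree up to clones if $t=0$ and nobody loses.
SDO is the case of the inequality in which the new committee is integral and the right-hand side is zero.
Our main result, Theorem~\ref{thm:main}, states that \emph{a profile is totally balanced if and only if all its subprofiles satisfy Strong SDO}.
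It extends the two SDO theorems of \citet{Sch26} to a larger domain and strengthens their conclusion.
To our knowledge, the inequality is new even for the two interval domains.

In Section~\ref{sec:extent}, we describe the extent of the domain.
It strictly contains the linearly consistent domain treated by \citet{BBFGO26}.
It consists of exactly those profiles whose ballots are top segments of rankings that are single-peaked on every triple of candidates.
It is also best possible for plain SDO among the domains closed under subprofiles and under gluing at one voter or one candidate (Theorem~\ref{thm:maximal}).

In Section~\ref{sec:impl}, we draw consequences for totally balanced profiles.
Pareto optimality coincides with fractional Pareto optimality, and Sch\"unke's results on monotonicity, reconfiguration and the proportionality axiom EJR+ carry over.

In Section~\ref{sec:count}, we count the size-$k$ Pareto optimal committees of a totally balanced profile in polynomial time (Theorem~\ref{thm:count}).
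\citet{Sch26} conjectured that this is possible for Voter Interval, proposed a dynamic program without a full proof, and raised the same question for Candidate Interval.
We settle both cases with a different algorithm.

In Section~\ref{sec:general}, we turn to arbitrary profiles.
Deciding SDO is coNP-complete, and counting Pareto optimal committees is \#P-hard even for profiles satisfying SDO.

\subsection{Related Work}

The closest works are those of \citet{Sch26} and \citet{BBFGO26}.
Building on the former, the latter prove that Pareto optimality and fractional Pareto optimality coincide on the linearly consistent domain of \citet{PS22}.
That domain contains the two interval domains of \citet{EL15}.
For unrestricted profiles, \citet{BBFGO26} show that Pareto optimal committees can violate committee monotonicity and can be disconnected under swaps.
Moreover, finding a Pareto optimal committee with justified representation is NP-hard \citep{Don26}, and a fractionally Pareto optimal one need not exist \citep{JLT26}.
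Some restriction on the profile is therefore needed for the consequences in Section~\ref{sec:impl}.

Proportional Approval Voting can be computed in polynomial time for Voter Interval \citep{MS26,ALSV26} and for linearly consistent profiles \citep{ALSV26}.
The second result uses the fact that a linearly consistent profile without dominated candidates satisfies Candidate Interval.
This fails for totally balanced profiles, and our proofs do not pass through an interval domain.

Totally balanced matrices are a classical subject, also studied in the form of $\beta$-acyclic hypergraphs and chordal bipartite graphs.
We rely on their elimination orders \citep{BK80,AF84}.
Our construction of voter weights is in the spirit of the greedy algorithm for covering programs of \citet{HKS85}.
The idea of counting along an elimination order while storing quotients of partial sums comes from the model counting algorithm of \citet{BCM15}; we adapt it to the upward closed sets of an inclusion order.
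For orders of dimension two, which include inclusion orders of intervals, polynomial-time counting of such sets goes back to \citet{Ste84}.

\section{Preliminaries}

A \emph{profile} consists of a set $C$ of $m$ candidates, a set $V=\{1,\dots,n\}$ of $n\ge1$ voters, and a \emph{ballot} $A_i\subseteq C$ for every voter $i$.
The \emph{support} of a candidate $c$ is $V(c)=\{i\in V: c\in A_i\}$.
Candidates with the same support are \emph{clones}.
They partition $C$ into \emph{clone classes}, and $V(K)$ denotes the common support of a class $K$.
A \emph{subprofile} is obtained by deleting some voters and candidates, possibly none.
A \emph{domain} is a class of profiles closed under renaming voters and candidates.
For a vector $y$ and a set $X$ of indices, we write $y(X)=\sum_{j\in X}y_j$.
A \emph{chain} is a family of sets that are pairwise comparable under inclusion.

A \emph{committee} is a set $W\subseteq C$, and it gives voter $i$ the utility $u_i(W)=|A_i\cap W|$.
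A \emph{fractional committee} is a vector $p\in[0,1]^C$.
Its size is $p(C)$, and $u_i(p)=p(A_i)$.
We identify a committee $W$ with its indicator vector $\chi^W$.
Two fractional committees $p$ and $p'$ are \emph{equivalent} if $p(K)=p'(K)$ for every clone class $K$.

We say that $p$ \emph{dominates} $W$ if $u_i(p)\ge u_i(W)$ for all voters $i$, with at least one strict inequality.
A committee is \emph{Pareto optimal} if no committee of the same size dominates it.
It is \emph{fractionally Pareto optimal} if no fractional committee of the same size does.
A candidate $d$ \emph{dominates} a candidate $c$ if $V(c)\subsetneq V(d)$.
A committee $W$ is \emph{closed} if no $c\in W$ is dominated by any $d\in C\setminus W$.
Every Pareto optimal committee is closed, since otherwise a single swap improves it.
A profile satisfies \emph{SDO} \citep{Sch26} if, conversely, every closed committee of every size is Pareto optimal.

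A profile satisfies \emph{Candidate Interval} if all ballots are intervals in some order of $C$, and \emph{Voter Interval} if all supports are intervals in some order of $V$.
It is \emph{linearly consistent} if $V$ and $C$ can be ordered so that, for all voters $i\succ j$ and candidates $a\succ b$, the approvals $b\in A_i$ and $a\in A_j$ imply $a\in A_i$.
Profiles from both interval domains are linearly consistent \citep{PS22}.

For $r\ge3$, the \emph{$r$-cycle} is the profile with voters $1,\dots,r$ and candidates $c_1,\dots,c_r$ in which $V(c_j)=\{j,j+1\}$, with indices modulo $r$.
A profile is \emph{totally balanced} if no subprofile is, up to renaming, an $r$-cycle with $r\ge3$.
This property passes to subprofiles, and it is preserved when voters and candidates exchange roles.

A voter $i$ is a \emph{nest voter} if the supports $V(c)$ with $c\in A_i$ form a chain.
We use the following classical result, translated into voting terms.

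\begin{theorem}[\citealp{BK80}; see also \citealp{AF84}]\label{thm:nest}
Every totally balanced profile has a nest voter.
\end{theorem}

Finally, suppose that two profiles share exactly one voter and no candidate, or exactly one candidate and no voter.
\emph{Gluing} them means taking the union of their voters, their candidates and their approvals.
Every cycle in the resulting approval graph lies within one of the two parts.
Hence gluing preserves total balancedness.

\section{Restricted Domains}

\subsection{Characterization of Pareto optimality}\label{sec:char}

SDO says nothing about a change of committee in which even one voter loses one approved member.
The following property also controls such changes.

\begin{definition}\label{def:strong}
A profile satisfies \emph{Strong SDO} if the following holds for every closed committee $W$ and every fractional committee $p$ of size $|W|+t$ with $t\ge0$.
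Let $L=\sum_{i\in V}\max\{0,\,u_i(W)-u_i(p)\}$ be the total loss of the voters.
\begin{enumerate}[label=(S\arabic*)]
\item Every voter $v$ satisfies $u_v(p)-u_v(W)\le t+L$.
\item If $t=L=0$, then $p$ is equivalent to $W$.
\end{enumerate}
\end{definition}

Setting $t=L=0$ shows that, under Strong SDO, every closed committee is fractionally Pareto optimal.
In particular, Strong SDO implies SDO.
Neither coefficient in (S1) can be lowered.
To see this, take two voters who each approve one candidate of their own, and let $W$ contain one of these candidates.
Both adding the other candidate and swapping it in give equality.

\subsubsection{Totally Balanced Profiles}

We first explain the idea of the proof.
We give the voters positive weights such that the candidates leaving the committee have weighted support above a threshold $\theta$, and those entering it have weighted support below $\theta$.
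Then $t$ additional seats raise the weighted sum of utilities by at most $\theta t$.
The weights can be chosen so that none is much larger than $\theta$, while one prescribed voter has weight almost $\theta$.
A unit of utility for that voter thus costs a full seat or a full unit of somebody else's utility.

We construct the weights along an order that ends with the prescribed voter.
For $1\le i\le n+1$, let
\[
V_i(c)=V(c)\cap\{i,\dots,n\}.
\]
The numbering of the voters is \emph{nested} if, for every voter $i$, the sets $V_i(c)$ with $c\in A_i$ form a chain.
The next lemma is a known strengthening of Theorem~\ref{thm:nest}, and we include its short derivation.

\begin{lemma}\label{lem:order}
Let $v$ be a voter of a totally balanced profile.
A nested numbering in which $v$ comes last exists and can be found in polynomial time.
\end{lemma}

\begin{proof}
It suffices to show that for $n\ge2$ there is a nest voter other than $v$.
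We can then find one by inspection, number it first, delete it and repeat.

Suppose first that every $c\in A_v$ has support $\{v\}$.
Take a nest voter $i$ of the profile without $v$.
No candidate in $A_i$ is approved by $v$, so $i$ is a nest voter of the original profile.

Otherwise, some $c\in A_v$ has another supporter.
Glue two copies of the profile at $v$.
The result is totally balanced and therefore has a nest voter.
This voter is not $v$, because the two copies of $c$ have incomparable supports.
It is thus a copy of a nest voter $i\ne v$ of the original profile.
\end{proof}

\begin{lemma}\label{lem:weights}
Consider a profile with a nested numbering.
Let $U,S\subseteq C$ be such that every $c\in U$ has nonempty support and $V(c)\nsubseteq V(d)$ for all $c\in U$ and $d\in S$.
For every $\theta\ge2^n$, there are weights $y_1,\dots,y_n\in(0,\theta+1]$ with $y_n\ge\theta-2^{n-1}$ such that
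\[
y(V(c))>\theta\quad\text{for all }c\in U,\qquad y(V(d))<\theta\quad\text{for all }d\in S.
\]
\end{lemma}

\begin{proof}
We define the weights for $i=n,\dots,1$.
If $A_i\cap S=\emptyset$, let $y_i=\theta+1$.
Otherwise, choose $d_i\in A_i\cap S$ such that $V_i(d_i)$ contains $V_i(d)$ for all $d\in A_i\cap S$.
This is possible because the numbering is nested.
Let
\[
y_i=\theta-2^{i-1}-y(V_{i+1}(d_i)),\qquad\text{so that}\qquad y(V_i(d_i))=\theta-2^{i-1}.
\]
We show by downward induction on $i$ that
\begin{equation}\label{eq:inv}
y_j\ge2^{j-1}\ \text{ for } i\le j\le n,\qquad y(V_i(d))\le\theta-2^{i-1}\ \text{ for all }d\in S.
\end{equation}
For $i=n+1$, this follows from $\theta\ge2^n$.
Assume that it holds for $i+1$.
Then $y_i=\theta+1$ or $y_i\ge\theta-2^{i-1}-(\theta-2^i)$, and in both cases $y_i\ge2^{i-1}$.
If $d\in S\setminus A_i$, then $V_i(d)=V_{i+1}(d)$ and the bound is inherited.
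If $d\in S\cap A_i$, then $y(V_i(d))\le y(V_i(d_i))=\theta-2^{i-1}$.
This proves~\eqref{eq:inv}.

Thus all weights are positive.
The bounds $y_i\le\theta+1$ and $y_n\ge\theta-2^{n-1}$ now follow from the definition, and the case $i=1$ of~\eqref{eq:inv} gives the claim for $S$.

Let $c\in U$, and let $i$ be its first supporter, so that $V(c)=V_i(c)$.
If $A_i\cap S=\emptyset$, then $y(V(c))\ge y_i>\theta$.
Otherwise, $V(c)$ is comparable with $V_i(d_i)$.
It is not contained in $V_i(d_i)$, because $V(c)\nsubseteq V(d_i)$.
Hence $V(c)$ contains $V_i(d_i)$ and a further voter $j>i$, and
\[
y(V(c))\ge\theta-2^{i-1}+2^{j-1}>\theta.\qedhere
\]
\end{proof}

We are ready to prove the main result.

\begin{theorem}\label{thm:main}
A profile is totally balanced if and only if all its subprofiles satisfy Strong SDO.
In particular, every totally balanced profile satisfies SDO.
\end{theorem}

\begin{proof}
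For the forward direction, it suffices to prove Strong SDO for a totally balanced profile itself, as its subprofiles are totally balanced too.
Let $W,p,t,L$ be as in Definition~\ref{def:strong}, and write $g_i=u_i(p)-u_i(W)$.

\emph{Case 1: Some member of $W$ has empty support.}
Since $W$ is closed, it contains every candidate with nonempty support.
Hence no voter gains, and (S1) holds.
If $L=0$, then $p_c=1$ for every candidate with nonempty support.
If also $t=0$, then $p$ and $W$ give the same total to the one remaining clone class, which proves (S2).

\emph{Case 2: All members of $W$ have nonempty support.}
Let $x=p-\chi^W$.
Then $x(C)=t$, and $x$ is nonpositive on $W$ and nonnegative outside $W$.
Form $U$ by choosing one member of $K\cap W$ from each clone class $K$ with $x(K)<0$.
Form $S$ by choosing one member of $K\setminus W$ from each class with $x(K)>0$.
If $c\in U$ and $d\in S$, then $c$ and $d$ are not clones, and $d$ does not dominate $c$ because $W$ is closed.
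Thus $V(c)\nsubseteq V(d)$.

Fix a voter $v$.
By Lemma~\ref{lem:order}, we may assume that the numbering is nested and that $v=n$.
For $\theta\ge2^n$, let $y$ be the weights from Lemma~\ref{lem:weights}.
Summing over the clone classes gives
\begin{equation}\label{eq:welfare}
\sum_{i\in V}y_ig_i=\sum_Kx(K)\,y(V(K))=\theta t+\sum_Kx(K)\bigl(y(V(K))-\theta\bigr).
\end{equation}
In the last sum, every term with $x(K)\neq0$ is strictly negative.

If $t=L=0$, the left-hand side of~\eqref{eq:welfare} is nonnegative.
So $x(K)=0$ for all $K$, which is (S2).
For (S1), we may assume $g_v>0$.
The bounds on the weights and~\eqref{eq:welfare} yield
\[
(\theta-2^{n-1})\,g_v-(\theta+1)\,L\;\le\;\sum_{i\in V}y_ig_i\;\le\;\theta t.
\]
Dividing by $\theta$ and letting $\theta\to\infty$ gives $g_v\le t+L$.

For the converse, we show that no $r$-cycle satisfies Strong SDO.
No candidate of an $r$-cycle dominates another, so every committee is closed.
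Let
\begin{equation}\label{eq:evenodd}
E=\{c_j: 1\le j\le r,\ j\text{ even}\},\qquad O=\{c_j: 1\le j\le r,\ j\text{ odd}\},
\end{equation}
and take $W=E$ and $p=\chi^O$.
If $r$ is even, then $|O|=|E|$ and every voter approves one member of each set.
The two committees are not equivalent, so (S2) fails.
If $r$ is odd, then $|O|=|E|+1$.
Voter $1$ approves two members of $O$ and none of $E$, and every other voter approves one of each.
Thus voter $1$ gains $2$ while $t+L=1$, so (S1) fails.
\end{proof}

The converse uses only integral committees.
The theorem therefore remains true if $p$ is required to be integral in Definition~\ref{def:strong}.

\subsubsection{Extent of the Domain}\label{sec:extent}

We first compare total balancedness with the domains considered in earlier work.

\begin{proposition}\label{prop:lc}
Every linearly consistent profile is totally balanced, and the converse is false.
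\end{proposition}

\begin{proof}
Suppose that a linearly consistent profile contains an $r$-cycle.
Let $j$ be the lowest voter of the cycle, and let $a\succ b$ be the two cycle candidates that $j$ approves.
The other supporter $i$ of $b$ in the cycle satisfies $i\succ j$, so $i$ approves $a$ as well.
But no two voters of an $r$-cycle share two of its candidates.

The profile on the left of Figure~\ref{fig:examples} is totally balanced, because its approval graph is a tree.
It has no dominated candidate.
It violates Candidate Interval, as $c_1$ would have to be adjacent to each of $c_2,c_3,c_4$.
Every linearly consistent profile without dominated candidates satisfies Candidate Interval \citep[Lemma~2]{ALSV26}, so this profile is not linearly consistent.
\end{proof}

\begin{figure}[ht]
\centering
\begin{tabular}[t]{ccccccc}
\toprule
 & 1 & 2 & 3 & 4 & 5 & 6\\
\midrule
$c_1$ & \yes & \yes & \yes & & & \\
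$c_2$ & \yes & & & \yes & & \\
$c_3$ & & \yes & & & \yes & \\
$c_4$ & & & \yes & & & \yes\\
\bottomrule
\end{tabular}
\hspace{2cm}
\begin{tabular}[t]{ccccccc}
\toprule
 & 1 & 2 & 3 & 4 & 5 & 6\\
\midrule
$c_1$ & \yes & \yes & \yes & & & \\
$c_2$ & & \yes & & \yes & & \\
$c_3$ & & & \yes & \yes & & \\
$c_4$ & & & & \yes & \yes & \\
$c_5$ & & & & \yes & & \yes\\
$c_6$ & & & & & \yes & \yes\\
\bottomrule
\end{tabular}
\caption{Columns are voters and bullets are approvals. The left profile is totally balanced but not linearly consistent. The right profile consists of two $3$-cycles glued at voter $4$, together with the extra voter $1$. Its closed committee $\{c_2,c_3,c_6\}$ is dominated by $\{c_1,c_4,c_5\}$.}
\label{fig:examples}
\end{figure}

The bus stop example from the introduction is totally balanced whenever the road network is a tree.
This follows from the corresponding fact about intersection matrices of balls in a tree \citep{Tam83,HKS85}.

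The domain can also be described in terms of preferences.
A collection of strict rankings is \emph{Arrow single-peaked} if, in every triple of candidates, some candidate is never ranked last among the three \citep[see][]{Sli19}.
In other words, each triple has a single-peaked axis, but there need not be a common axis.
The following proposition is closely related to the descriptions of maximal Arrow single-peaked domains discussed by \citet{TTT26}.
We include it to interpret the domain and do not claim the connection as new.

\begin{proposition}\label{prop:arrow}
A profile is totally balanced if and only if the voters can be given an Arrow single-peaked collection of rankings such that every ballot is a top segment of its voter's ranking.
\end{proposition}

\begin{proof}
Suppose that such rankings exist and that the profile contains an $r$-cycle.
Let $c_j$ be the cycle candidate ranked lowest by voter $1$.
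Within the triple $\{c_{j-1},c_j,c_{j+1}\}$, voter $1$ ranks $c_j$ last, voter $j$ ranks $c_{j+1}$ last, and voter $j+1$ ranks $c_{j-1}$ last.
This is a contradiction.

Now let the profile be totally balanced.
Call a chain of subsets of $C$ \emph{full} if it has $|C|+1$ members.
By induction on $|C|$, we construct a family $\mathcal F$ of subsets of $C$ that contains all ballots and has two properties:
\begin{enumerate}[label=(\roman*)]
\item there is no triple $T\subseteq C$ all of whose two-element subsets have the form $X\cap T$ with $X\in\mathcal F$;
\item every chain in $\mathcal F$ extends to a full chain in $\mathcal F$.
\end{enumerate}
For $C=\emptyset$, take $\mathcal F=\{\emptyset\}$.
Otherwise, Theorem~\ref{thm:nest} with voters and candidates exchanged gives a candidate $e$ such that the ballots containing $e$ form a chain.
Let $\mathcal F'$ be the family for the profile without $e$.
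Let $\Phi$ be a full chain in $\mathcal F'$ that contains $A_i\setminus\{e\}$ for all $i\in V(e)$, and put
\[
\mathcal F=\mathcal F'\cup\{X\cup\{e\}:X\in\Phi\}.
\]
This family contains all ballots.
Property (i) is inherited for triples avoiding $e$.
It holds for triples containing $e$ because the members of $\mathcal F$ containing $e$ form a chain.

For (ii), a chain whose members avoid $e$ can be extended within $\mathcal F'$ and then by $C$.
For any other chain, let $Y\cup\{e\}$ with $Y\in\Phi$ be its smallest member containing $e$.
Extend the members avoiding $e$, together with $Y$, to a full chain in $\mathcal F'$.
Keep the part up to $Y$, and continue with the sets $X\cup\{e\}$ for $X\in\Phi$ with $X\supseteq Y$.

By (ii), each ballot lies in a full chain, which is the family of top segments of a ranking.
By (i), these rankings are Arrow single-peaked.
\end{proof}

Cycles on their own need not violate plain SDO.
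For instance, every profile with at most three candidates satisfies SDO, since any two committees of equal size differ by at most one swap.
However, every cycle leads to a violation once profiles may be glued.

\begin{theorem}\label{thm:maximal}
Let $\mathcal D$ be a domain closed under subprofiles and gluing.
All profiles in $\mathcal D$ satisfy SDO if and only if all of them are totally balanced.
Hence the totally balanced profiles form the unique largest such domain satisfying SDO.
\end{theorem}

\begin{proof}
One direction is Theorem~\ref{thm:main}.
For the other, suppose that some profile in $\mathcal D$ is not totally balanced.
Then $\mathcal D$ contains an $r$-cycle.
It also contains the profile in which a single voter approves a single candidate.
By gluing this profile at a candidate, we can add a voter who approves only that candidate.

Let $E$ and $O$ be as in~\eqref{eq:evenodd}.
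If $r$ is even, put $W=E$ and $D=O$.
If $r$ is odd, glue two copies of the cycle at voter $1$.
Let $E'$ and $O'$ be the corresponding sets in the second copy, and put $W=E\cup O'$ and $D=O\cup E'$.
In both cases, $W$ and $D$ are disjoint, have the same size, and give every voter the same utility.

Now add a voter who approves just one member of $D$.
The resulting profile lies in $\mathcal D$, and $D$ dominates $W$.
Each member of $W$ has two supporters, and no other candidate is approved by both of them.
So $W$ is closed, and SDO fails.
\end{proof}

The right side of Figure~\ref{fig:examples} shows the construction for $r=3$.
In that profile, for all $a<b$, every voter in $V(c_a)\setminus V(c_b)$ precedes every voter in $V(c_b)\setminus V(c_a)$.
Thus this single-crossing condition, another natural relaxation of Voter Interval, does not imply SDO.

\subsubsection{Implications of Strong SDO}\label{sec:impl}

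A size-$k$ committee $W$ satisfies \emph{EJR+} \citep{BP23} if there are no $c\notin W$ and integer $\ell\ge1$ such that at least $\ell n/k$ supporters of $c$ have utility below $\ell$.

\begin{corollary}\label{cor:impl}
For every totally balanced profile and $1\le k\le m$, the following hold.
\begin{enumerate}[label=(\alph*)]
\item The closed, the Pareto optimal and the fractionally Pareto optimal committees coincide.
\item Given any committee, a Pareto optimal committee of the same size that is at least as good for every voter can be found in polynomial time.
\item If $k<m$, every size-$k$ Pareto optimal committee is contained in one of size $k+1$.
\item Any two size-$k$ Pareto optimal committees $W_1$ and $W_2$ are joined by a sequence of $k-|W_1\cap W_2|$ single swaps through Pareto optimal committees.
\item A fractionally Pareto optimal size-$k$ committee satisfying EJR+ exists and can be found in polynomial time.
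\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) follows from Theorem~\ref{thm:main} with $t=L=0$.
For (b), repeatedly replace a member by an unelected candidate that dominates it.
Each swap raises the sum of utilities, so a closed committee is reached after at most $nm$ swaps.
\citet[Section~3.1.3]{Sch26} proves that every profile satisfying SDO has properties (c) and (d), and that for such profiles a Pareto optimal size-$k$ committee satisfying EJR+ can be computed in polynomial time.
Together with Theorem~\ref{thm:main} and (a), this gives the remaining parts.
\end{proof}

\subsection{Counting Pareto optimal committees in Totally Balanced Profiles}\label{sec:count}

By Theorem~\ref{thm:main}, the number of size-$k$ Pareto optimal committees of a totally balanced profile is the coefficient of $z^k$ in
\[
P(z)=\sum_{W\subseteq C\text{ closed}}z^{|W|}.
\]
We compute $P$ by processing the voters in a nested order.
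At voter $i$, we sum over all decisions about the candidates whose first supporter is $i$.
The candidates approved by $i$ are arranged in a chain, and the undecided part of the committee affects this sum only through one position in that chain.
A function of this position can be written as a telescoping product.
It is therefore enough to store one factor per clone class.

\subsubsection{Open and Settled Classes}

Fix a nested numbering and append a last voter who approves every candidate.
The numbering stays nested, and domination between candidates does not change.
We may thus assume that all supports are nonempty, and we again write $n$ for the number of voters.
For a clone class $K$, let $V_i(K)=V(K)\cap\{i,\dots,n\}$.

At \emph{stage} $i\in\{1,\dots,n+1\}$, a class $K$ is \emph{open} if $\min V(K)\ge i$, and \emph{settled} otherwise.
Let $C_i$ be the union of the open classes.
Let $\mathcal W_i$ be the family of all $W\subseteq C_i$ such that no member of $W$ is dominated by a candidate in $C_i\setminus W$.
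We say that $W$ \emph{triggers} a set $X$ of voters if $V(c)\subseteq X$ for some $c\in W$.

\subsubsection{Computation}

Algorithm~\ref{alg:count} works with formal power series in $\mathbb Z[[z]]$.
Every $a_j$ has constant term $0$, so by induction every $q_j$ has constant term $1$.
All divisions are therefore defined in $\mathbb Z[[z]]$.

\begin{algorithm}[ht]
\caption{Generating function of the closed committees}
\label{alg:count}
$G\gets1$, and $w_K\gets z^{|K|}$ for every clone class $K$\;
\For{$i=1,\dots,n$}{
list the classes approved by $i$ as $K_1,\dots,K_r$ with $V_i(K_1)\subseteq\dots\subseteq V_i(K_r)$, breaking ties so that open classes come before settled ones\;
$q_0\gets1$\;
\For{$j=1,\dots,r$}{
$a_j\gets(1+z)^{|K_j|}-1$ if $K_j$ is open at stage $i$, and $a_j\gets0$ otherwise\;
$q_j\gets1+a_j+w_{K_j}\cdot(q_{j-1}-1)$\;
$w_{K_j}\gets w_{K_j}\cdot q_{j-1}/q_j$\;
}
$G\gets G\cdot q_r$\;
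}
\Return{$G$}\;
\end{algorithm}

\begin{lemma}\label{lem:count}
For $1\le i\le n+1$, after Algorithm~\ref{alg:count} has processed voters $1,\dots,i-1$, we have
\begin{equation}\label{eq:count}
P(z)=G\cdot\sum_{W\in\mathcal W_i}z^{|W|}\prod_{\substack{K\text{ settled at stage }i\\ W\text{ triggers }V_i(K)}}w_K.
\end{equation}
\end{lemma}

\begin{proof}
For $i=1$, all classes are open and $G=1$, so~\eqref{eq:count} is the definition of $P$.
Assume~\eqref{eq:count} for some $i\le n$.
Below, open and settled refer to stage $i$.
Write $X_\ell=V_i(K_\ell)$, and let $w_\ell$ be the value of $w_{K_\ell}$ before voter $i$ is processed.
Unrolling the recursion gives
\begin{equation}\label{eq:q}
q_j=1+\sum_{h=1}^{j}a_h\prod_{\ell=h+1}^{j}w_\ell.
\end{equation}
The open classes among $K_1,\dots,K_r$ make up $C_i\setminus C_{i+1}$.
Each of them has $X_\ell=V(K_\ell)$, and it has $w_\ell=z^{|K_\ell|}$ because no earlier voter approves it.
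In particular, distinct open classes have distinct sets $X_\ell$.

Every $W\in\mathcal W_i$ splits uniquely into a set $W'\in\mathcal W_{i+1}$ and a set $B\subseteq C_i\setminus C_{i+1}$.
We fix $W'\in\mathcal W_{i+1}$ and sum over $B$.
Voter $i$ approves every member of $B$ and no member of $W'$.

Consider first a settled class $K$ that $i$ does not approve.
Then $V_i(K)=V_{i+1}(K)$, and $W'\cup B$ triggers this set if and only if $W'$ does.
So the factor of $K$ does not depend on $B$ and is the same at both stages.

Next, let $j$ be the least index such that $W'$ triggers $X_j$, with $j=r+1$ if there is none.
Since $i$ approves no member of $W'$,
\begin{equation}\label{eq:trigger}
W'\text{ triggers }V_{i+1}(K_\ell)\iff W'\text{ triggers }X_\ell\iff\ell\ge j.
\end{equation}
No candidate in $C_{i+1}$ dominates a member of $B$.
The members of an open class $K_\ell$ dominate some member of $W'$ exactly if $\ell\ge j$.
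They dominate the members of an open class $K_h$ exactly if $\ell>h$.
Hence the sets $B$ with $W'\cup B\in\mathcal W_i$ are precisely those in the two cases below.
The \emph{contribution} of $B$ is $z^{|B|}$ times the product of $w_\ell$ over the settled classes $K_\ell$ for which $W'\cup B$ triggers $X_\ell$.

\emph{Case 1: $B$ meets no class $K_h$ with $h<j$.}
Then $B$ is the union of the open classes $K_\ell$ with $\ell\ge j$.
The support of every member of $B$ is already triggered by $W'$.
So $W'\cup B$ triggers $X_\ell$ exactly if $\ell\ge j$, and the contribution is $\prod_{\ell\ge j}w_\ell$.

\emph{Case 2: The first class met by $B$ is an open class $K_h$ with $h<j$.}
Then $B$ consists of an arbitrary nonempty subset of $K_h$ and all open classes $K_\ell$ with $\ell>h$.
Every $X_\ell$ with $\ell>h$ is triggered.
If $K_\ell$ is settled and $\ell<h$, then $X_\ell\subsetneq X_h$ by the tie-breaking rule, so $B$ does not trigger $X_\ell$.
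Neither does $W'$, as $\ell<j$.
The contributions for this $h$ therefore add up to $a_h\prod_{\ell>h}w_\ell$.

Using $a_h=0$ for settled classes and~\eqref{eq:q}, the total contribution is
\[
\prod_{\ell=j}^rw_\ell+\sum_{h=1}^{j-1}a_h\prod_{\ell=h+1}^rw_\ell
\;=\;q_{j-1}\prod_{\ell=j}^rw_\ell
\;=\;q_r\prod_{\ell=j}^r\frac{w_\ell\,q_{\ell-1}}{q_\ell}.
\]
The algorithm multiplies $G$ by $q_r$, and the factors of the last product are the updated values $w_{K_\ell}$.
At stage $i+1$, all of $K_1,\dots,K_r$ are settled.
By~\eqref{eq:trigger}, the product ranges over exactly those for which $W'$ triggers $V_{i+1}(K_\ell)$.
Summing over $W'$ gives~\eqref{eq:count} for $i+1$.
\end{proof}

\begin{theorem}\label{thm:count}
Given a totally balanced profile and $1\le k\le m$, the number of size-$k$ Pareto optimal committees can be computed in polynomial time.
In particular, this holds for Voter Interval and for Candidate Interval.
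\end{theorem}

\begin{proof}
We have $\mathcal W_{n+1}=\{\emptyset\}$, and the empty committee triggers no set.
By Lemma~\ref{lem:count}, Algorithm~\ref{alg:count} returns $P(z)$.

To keep the numbers small, we run the algorithm modulo $z^{k+1}$ and modulo $2^{m+1}$.
This reduction is a ring homomorphism, so it respects all operations, including division by the units $q_j$.
The coefficient we seek lies between $0$ and $2^m$ and is thus determined by its residue.
The algorithm performs $O(nm)$ ring operations, each of which takes $O(k^2)$ arithmetic operations on $O(m)$-bit integers.
The nested numbering (Lemma~\ref{lem:order}) and the sorted lists can also be computed in polynomial time.
The last claim follows from Proposition~\ref{prop:lc}.
\end{proof}

\begin{corollary}
Given a totally balanced profile and $1\le k\le m$, a uniformly random size-$k$ Pareto optimal committee can be drawn in expected polynomial time.
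\end{corollary}

\begin{proof}
Let $c$ be an undominated candidate.
The closed committees containing $c$ are obtained by adding $c$ to the closed committees of the profile without $c$.
Those avoiding $c$ are the closed committees of the profile without $c$ and without all candidates dominated by $c$.
Both subprofiles are totally balanced, so we can count the size-$k$ committees of each kind.
We choose a kind with probability proportional to its count and recurse.
\end{proof}

\section{Unrestricted Domain}\label{sec:general}

\subsection{Recognizing SDO}

Total balancedness can be tested in polynomial time by repeatedly deleting nest voters.
By Theorem~\ref{thm:nest}, this removes all voters of a totally balanced profile, whereas no voter of an $r$-cycle is ever removed.
Unless $\mathrm P=\mathrm{NP}$, there is no efficient test for SDO itself.

\begin{proposition}
Deciding whether a profile satisfies SDO is coNP-complete.
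\end{proposition}

\begin{proof}
A closed committee and a dominating committee of the same size certify a violation, so the problem is in coNP.

We reduce from the NP-complete Vertex Cover problem \citep{Kar72}.
Consider a graph with vertex set $X$ and at least one edge, and a bound $1\le s\le|X|$.
Let $C=X\cup\{a,a',b_1,\dots,b_s\}$.
There is one voter for each of the following ballots:
\[
\{x\}\ \text{ for }x\in X,\qquad
\{a,x,x'\}\ \text{ for each edge }xx',\qquad
\{a',b_j\}\ \text{ for }1\le j\le s,
\]
as well as $\{a,a'\}$ and $C\setminus\{a,a'\}$.
For every candidate $c$, the ballots containing $c$ intersect in $\{c\}$.
So no candidate is dominated, and every committee is closed.

If there is a vertex cover of size at most $s$, there is a cover $Y$ of size exactly $s$.
Then $Y\cup\{a'\}$ dominates $\{a,b_1,\dots,b_s\}$, and SDO fails.

Conversely, suppose that $D$ dominates $W$ with $|D|=|W|$, and let $\delta=\chi^D-\chi^W\neq0$.
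Then $\delta(C)=0$ and $\delta(A)\ge0$ for every ballot $A$.
The two complementary ballots give
\[
\delta_a+\delta_{a'}=0,\qquad\delta(X)+\sum_{j=1}^s\delta_{b_j}=0.
\]
The other ballots give $\delta_x\ge0$ for $x\in X$ and $\delta_{b_j}\ge-\delta_{a'}=\delta_a$ for all $j$.
If $\delta_a\ge0$, these conditions force $\delta=0$.
Hence $\delta_a=-1$.
The edge ballots now show that $Y=\{x\in X:\delta_x=1\}$ is a vertex cover, and $|Y|=-\sum_j\delta_{b_j}\le s$.
\end{proof}

\subsection{Counting under SDO}

Monotonicity and reconfigurability follow from SDO alone.
The next result indicates that efficient counting needs more.

\begin{proposition}
Counting the Pareto optimal committees of a given size is \#P-hard under Turing reductions, even for profiles satisfying SDO.
\end{proposition}

\begin{proof}
Counting the antichains of a finite partial order, or equivalently its upward closed sets, is \#P-complete \citep{PB83}.
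Given such an order, create one voter and one candidate for each element, and let voter $i$ approve candidate $c$ if and only if $i\le c$.
Then $d$ dominates $c$ if and only if $c<d$.
So the closed committees are the upward closed sets.

Let $W$ be closed, and consider the voters corresponding to its elements.
Each of them approves only members of $W$, and together they approve all of $W$.
Any committee in which none of them loses must therefore contain $W$.
Hence $W$ is Pareto optimal, and the profile satisfies SDO.
Adding the numbers of Pareto optimal committees over all sizes counts the upward closed sets.
\end{proof}

\section{Conclusion \& Outlook}

The description of Pareto optimality by single swaps does not depend on a left-to-right order.
It holds for every totally balanced profile, together with a tight bound on how much one voter can gain from additional seats and from the losses of others.
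Required of all subprofiles, Strong SDO characterizes total balancedness.
The same elimination order that proves it also lets us count and sample the Pareto optimal committees.

Our maximality result for plain SDO assumes closure under gluing.
Without that assumption, further profiles qualify, such as the $3$-cycle.
We leave open how to describe all profiles whose subprofiles satisfy plain SDO, and whether they can be recognized in polynomial time.
It would also be interesting to find natural domains in which Pareto optimality is determined by exchanges of at most two, or of boundedly many, candidates.

\end{document}
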